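\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\Ent{\operatorname{Ent}}
\def\Osc{\operatorname{Osc}}
\def\R{\mathbb R}
\def\E{\mathbb E}

\begin{document}

\title[Even convex perturbations of heavy tails]{Weak and weighted inequalities for even convex perturbations of heavy-tailed measures.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cattiaux, Cordero-Encinar and Guillin recently obtained weak and weighted functional inequalities for measures $d\mu=e^{-U}d\nu$, with constants depending on the size of $U$. We ask whether this size still matters when $U$ is even and convex. If $\nu=e^{-W(|x|)}dx$ is smooth and $W''+W'/r$ is non-increasing, we show that the weak Poincar\'e rate of $\mu$ is bounded by that of $\nu$, up to numerical constants, in every dimension. For generalized Cauchy and Subbotin laws, with explicit weights of optimal growth, the best constants in the weighted and converse weighted Poincar\'e inequalities do not increase at all. For these two families we also prove weighted log-Sobolev inequalities uniform in $U$ (in dimension at least two in the Cauchy case). Products of Cauchy laws are then discussed. Without evenness, the weighted Poincar\'e constant can be exponentially large in the dimension, even if $U$ is convex and minimal at the origin.
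\end{abstract}

\maketitle

\section{Introduction}

A Poincar\'e inequality gives exponential relaxation of the Langevin diffusion, but it forces exponential tails. For a measure $\mu$ on $\R^d$ with heavier tails, one uses instead the weak Poincar\'e inequality \cite{RW,BCR}
\begin{equation}\label{eqweak}
\Var_\mu(f)\le \beta_\mu(s)\int|\nabla f|^2d\mu+s\Osc^2(f),\qquad 0<s\le 1/4,
\end{equation}
or the weighted and converse weighted Poincar\'e inequalities \cite{BBDGV,BL,CGGR}
\begin{gather}
\Var_\mu(f)\le C_{P,\omega}(\mu)\int|\nabla f|^2\omega^2d\mu,\label{eqweighted}\\
\inf_a\int\frac{(f-a)^2}{\omega^2}\,d\mu\le C_{cP,\omega}(\mu)\int|\nabla f|^2d\mu .\label{eqconverse}
\end{gather}
In this paper test functions are bounded and locally Lipschitz, and $\beta_\mu(s)$, $C_{P,\omega}(\mu)$, $C_{cP,\omega}(\mu)$ are the \emph{smallest} possible constants. We write $C_P=C_{P,1}$. The two model cases are the generalized Cauchy and the Subbotin laws,
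$$\nu_\alpha\propto(1+|x|^2)^{-(d+\alpha)/2}dx\quad(\alpha>0),\qquad \nu^S_\alpha\propto e^{-|x|^\alpha}dx\quad(0<\alpha<1).$$
The letter $C_\alpha$ denotes constants depending on $\alpha$ only.

\medskip
\noindent\textbf{Size versus shape.}
Cattiaux, Cordero-Encinar and Guillin \cite{CCG} transfer these inequalities from a reference measure $\nu$ to $d\mu=e^{-U}d\nu$. Their examples lead them to the principle that $U$ should grow no faster than the potential of $\nu$. Their Lyapunov criterion \cite[Theorem 2.11]{CCG} does allow faster growth, but its constant contains the exponential of the oscillation of the perturbed potential on a ball.

We replace all assumptions on the size of $U$ by one on its shape. A probability measure $d\mu=e^{-U}d\nu$ will be called an \emph{admissible perturbation} of $\nu$ if $U:\R^d\to(-\infty,+\infty]$ is even and convex. This covers conditioning on a symmetric convex set, and quadratic or $\ell^1$ penalties of any strength. Our question is the following.
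\begin{quote}
\emph{Does every admissible perturbation of a heavy-tailed measure $\nu$ satisfy the weak and weighted inequalities of $\nu$, with the constants of $\nu$?}
\end{quote}
For a Gaussian $\nu$ and the usual Poincar\'e inequality, the answer is yes by the Brascamp--Lieb inequality. Here neither $\nu$ nor, in general, $\mu$ is log-concave.

\subsection{Earlier work on symmetric perturbations}

On the line, even unimodal perturbations do not increase the Poincar\'e constant of an even measure \cite{RBI}. Barthe and Klartag \cite{BK} studied admissible perturbations of products of Gaussian mixtures. Their Poincar\'e inequalities concern log-concave measures, for which, as they show, it suffices to test odd functions. With heavy tails the even functions cannot be ignored: for Cauchy laws with small $\alpha$ and $d\ge2$, radial functions determine the best constant \cite{BJM,Hug}.

The closest work is that of Cordero-Erausquin and Rotem on the (B) conjecture \cite{CR}. For radial $\nu$ they prove one inequality for odd functions and another for even functions, both uniform over admissible perturbations. In the second one the scalar weight is $(1+|x|^2)^2$ for $\nu_\alpha$ and $|x|^{2-\alpha}$ for $\nu_\alpha^S$. The optimal growths for the unperturbed laws are $|x|^2$ and $|x|^{2-2\alpha}$ \cite{BL,CGGR}. After truncation, their inequalities give rates of order $s^{-4/\alpha}$ and $\ln^{2/\alpha-1}(1/s)$ in \eqref{eqweak}, instead of the optimal $s^{-2/\alpha}$ and $\ln^{2/\alpha-2}(1/s)$.

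Sections \ref{secweak} and \ref{secweighted} start from their computation, but keep a non-negative term which is discarded in \cite[Lemma 8]{CR}. With this term, one finds on each ray exactly the one-dimensional quadratic forms of the \emph{unperturbed} measure, multiplied by a non-increasing density. This is what allows a comparison with $\nu$ itself.

\subsection{Outline and results}

We prove the following statements, in which $\mu$ is an arbitrary admissible perturbation.
\begin{enumerate}
\item[(i)] If $\nu=e^{-W(|x|)}dx$ is smooth and $W''+W'/r$ is non-increasing, then
$$\beta_\mu(s)\le4800\,\beta_\nu(s/600)$$
(Theorem \ref{thmweak}). The proof also gives a two-sided formula for $\beta_\nu$.
\item[(ii)] Under additional conditions on the weight, $C_{P,\omega}(\mu)\le C_{P,\omega}(\nu)$ (Theorem \ref{thmweighted}). This holds, together with $C_{cP,\omega}(\mu)\le C_{cP,\omega}(\nu)$, for all Cauchy and Subbotin laws, with explicit weights of optimal growth.
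\item[(iii)] If $\nu=\nu_\alpha^{\otimes n}$, then $\beta_\mu(s)\le C_\alpha d\,(n/s)^{2/\alpha}$. When $d+\alpha>2$, a weighted Poincar\'e inequality holds with a constant independent of $n$. This constant is optimal for $\alpha\ge4$ (Theorem \ref{thmproduct}).
\item[(iv)] For $\nu_\alpha$ with $d\ge2$, and for $\nu_\alpha^S$, a weighted log-Sobolev inequality holds uniformly in $U$, with a weight of optimal growth and an explicit dependence on $d$ (Theorem \ref{thmLS}).
\end{enumerate}
Two counterexamples mark the limits of these results. Evenness cannot be weakened to the assumption $U(0)=\min U$ made in \cite[Theorem 2.5]{CCG} (Proposition \ref{propnoneven}). Statement (iv) does not tensorize, even for two factors (Proposition \ref{propnoLS}).

\section{Comparison of weak Poincar\'e rates.}\label{secweak}

In this section and the next, $\nu(dx)=e^{-W(|x|)}dx$ is a probability measure on $\R^d$ and $x\mapsto W(|x|)$ is smooth. We assume that
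\begin{equation}\tag{H}\label{H}
k(r):=W''(r)+\frac{W'(r)}r\quad\text{is non-increasing on }(0,+\infty).
\end{equation}
Note that $(rW')'=rk$. If $k$ took a negative value, $rW'$ would tend to $-\infty$ and $\nu$ would have infinite mass. Thus
\begin{equation}\label{eqH}
k\ge0,\qquad \frac{W'(r)}r=\frac1{r^2}\int_0^r\rho\,k(\rho)\,d\rho\ge\frac{k(r)}2,\qquad W''(r)\le\frac{W'(r)}r .
\end{equation}
Define
$$h(r)=\Big(W'(r)-\frac dr\Big)_+,\qquad \Lambda(r)=k(r)+h^2(r).$$
The function $\Lambda$ is continuous and positive on $[0,+\infty)$. Indeed, if $k(r_0)=0$, then $rW'$ is constant on $[r_0,+\infty)$, and this constant exceeds $d$ since $\nu$ is finite.

We first record two standard tools.

\begin{lemma}\label{lemtools}
\begin{enumerate}
\item[(1)] Fix an even reference probability measure with a smooth positive density, and continuous functions $w_0,w\ge0$. Consider an inequality bounding $\Var_\mu(f)$, $\Ent_\mu(f^2)$ or $\int w_0f^2d\mu$ by $\int w|\nabla f|^2d\mu$. If it holds for $f\in C_c^\infty$ and all admissible $\mu$ with $U$ smooth, it holds for all test functions and all admissible $\mu$. The same is true within the class of even, or of odd, functions.
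\item[(2)] Let $\pi=e^{-V}dx$ be a probability measure with $V$ smooth, and $L=\Delta-\nabla V\cdot\nabla$. For $u\in C_c^\infty$,
\begin{equation}\label{eqbochner}
\int(Lu)^2d\pi=\int\big(\|\nabla^2u\|_{HS}^2+\langle\nabla^2V\,\nabla u,\nabla u\rangle\big)d\pi .
\end{equation}
Let $w>0$ be continuous. If $\int(Lu)^2d\pi\ge\int w^{-1}|\nabla u|^2d\pi$ for all $u\in C_c^\infty$, then $\Var_\pi(f)\le\int w|\nabla f|^2d\pi$. If $V$ is even, the assumption for even $u$ gives the conclusion for even $f$.
\end{enumerate}
\end{lemma}
See Appendix \ref{app2} for the proof. When the measure and the weights are even, the even and odd parts of $f$ are orthogonal both for the variance and for the energy. We may therefore treat the two parities separately.

The geometric input is a case of an inequality of Kolesnikov and Milman \cite{KM}, stated in \cite[Proposition 6]{CR}. If $U$ is smooth and convex on $\R^d$, and $g$ is $C^1$ on the unit sphere $\mathbb S$ with $\int_{\mathbb S}ge^{-U}d\theta=0$, then
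\begin{equation}\label{eqKM}
\int_{\mathbb S}\big(d-1-\theta\cdot\nabla U(\theta)\big)g^2e^{-U}d\theta\le\int_{\mathbb S}|\nabla_{\mathbb S}g|^2e^{-U}d\theta .
\end{equation}
An even convex function is non-decreasing along rays. In particular, for such $U$, \eqref{eqKM} is trivial when $d=1$. For $\theta\in\mathbb S$ put
$$m_\theta(dr)=r^{d+1}e^{-W(r)-U(r\theta)}dr\quad\text{on }(0,+\infty).$$
Primes denote derivatives in $r$.

\begin{lemma}[Reduction to rays]\label{lemrays}
Assume \eqref{H}, and let $\mu$ be admissible with $U$ smooth.
\begin{enumerate}
\item[(1)] Let $g\in C_c^\infty$ be odd and $v(r,\theta)=g(r\theta)/r$. For every smooth radial $\omega>0$,
$$\int|\nabla g|^2\omega^2d\mu\ge\int_{\mathbb S}\int\big(\omega^2v'^2+qv^2\big)\,dm_\theta\,d\theta,\qquad q:=\frac{\omega^2W'-(\omega^2)'}r .$$
\item[(2)] Let $u\in C_c^\infty$ be even, $v_j(r,\theta)=\partial_ju(r\theta)/r$, and let $L$ be the operator associated with $\mu$. Then
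$$\int(Lu)^2d\mu\ge\sum_{j=1}^d\int_{\mathbb S}\int\big(v_j'^2+kv_j^2\big)\,dm_\theta\,d\theta .$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $g(0)=0$, $v(\cdot,\theta)$ is smooth on $[0,+\infty)$. By parity, \eqref{eqKM} applies to $U(r\,\cdot)$ and $g(r\,\cdot)$ for each $r$. Hence the integral does not increase when $|\nabla g|^2$ is replaced by
$$(v+rv')^2+(d-1-rU')v^2=r^2v'^2+r^{1-d}e^{U}\big(r^dv^2e^{-U}\big)' .$$
Multiply by $\omega^2r^{d-1}e^{-W-U}$ and integrate by parts in $r$, using $(\omega^2e^{-W})'=-rqe^{-W}$. There is no boundary term.

(2) The Hessian of $W(|x|)$ has eigenvalues $W''$ and $W'/r$, so it is at least $W''\,\mathrm{Id}$ by \eqref{eqH}. Insert this and $\nabla^2U\ge0$ in \eqref{eqbochner}. Then apply (1), with $\omega=1$ and $q=W'/r$, to the odd functions $\partial_ju$.
\end{proof}

\begin{proposition}\label{propLambda}
Assume \eqref{H} and let $\mu$ be admissible. Then
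\begin{align*}
\Var_\mu(f)&\le4\int\frac{|\nabla f|^2}{\Lambda(|x|)}\,d\mu&&\text{for even }f,\\
\int\Lambda(|x|)f^2d\mu&\le8\int|\nabla f|^2d\mu&&\text{for odd }f.
\end{align*}
In particular, if $\mu$ is carried by $\{|x|\le R\}$, then $C_P(\mu)\le8\max_{[0,R]}1/\Lambda$.
\end{proposition}

\begin{proof}
We may take $U$ smooth and $f\in C_c^\infty$. The function $h$ is locally Lipschitz and vanishes near $0$. From $v'^2\ge hvv'-h^2v^2/4$ and an integration by parts,
$$\int v'^2dm_\theta\ge\int\Big[\frac h2\Big(W'+U'-\frac{d+1}r\Big)-\frac{h'}2-\frac{h^2}4\Big]v^2dm_\theta .$$
On $\{h>0\}$ we have $h'=k-h/r$, and since $U'\ge0$ the bracket is at least $h^2/4-k/2$. It vanishes almost everywhere on $\{h=0\}$. Therefore
$$\int(v'^2+kv^2)\,dm_\theta\ge\frac14\int\Lambda v^2dm_\theta .$$
The even case follows from Lemma \ref{lemrays} (2) and Lemma \ref{lemtools} (2). The odd case follows from Lemma \ref{lemrays} (1) with $\omega=1$, because $W'/r\ge k/2$.
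\end{proof}

Define $R(s)$ by $\nu(|x|>R(s))=s$, and set
$$\ell(s)=\min\Big(R(s),\ \max_{0\le r\le R(s)}\Lambda^{-1/2}(r)\Big).$$

\begin{theorem}\label{thmweak}
Assume \eqref{H}. For every admissible perturbation $\mu$ of $\nu$ and every $s\in(0,1/4]$,
$$\beta_\mu(s)\ \le\ 8\,\ell^2(s)\ \le\ 4800\,\beta_\nu(s/600).$$
\end{theorem}

\begin{proof}
Write $R=R(s)$ and $\ell=\ell(s)$.

\emph{First inequality.} The law of $|x|$ under $\mu$ has a non-increasing density with respect to its law under $\nu$, so $\mu(|x|>R)\le s$. Let $\mu_R$ be $\mu$ conditioned on $\{|x|\le R\}$. Then
$$\Var_\mu(f)\le\int(f-\mu_R(f))^2d\mu\le C_P(\mu_R)\int|\nabla f|^2d\mu+s\Osc^2(f).$$
As $\mu_R$ is admissible, $C_P(\mu_R)\le8\max_{[0,R]}1/\Lambda$. Next, adding $r^2/R^2$ to $W$ preserves \eqref{H} and adds $4/R^2$ to $k$. By Proposition \ref{propLambda}, the probability measure proportional to $e^{-|x|^2/R^2}\mu_R$ has Poincar\'e constant at most $2R^2$. The Holley--Stroock argument gives $C_P(\mu_R)\le2eR^2\le8R^2$. Hence $C_P(\mu_R)\le8\ell^2$.

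\emph{Second inequality.} Choose $r_0\le R$ with $\Lambda(r_0)\le\ell^{-2}$. Then $h(r_0)\le1/\ell$, and $h'\le k\le\ell^{-2}$ almost everywhere on $[r_0,+\infty)$. Let $p(r)\propto r^{d-1}e^{-W(r)}$ be the density of $|x|$ under $\nu$, and put
$$a=\max\big(r_0,\ell,R(1/2)\big)\le R .$$

We claim that $h(a)\le2/\ell$. This is clear if $a\le r_0+\ell$. Otherwise $a$ is the median $R(1/2)$. Suppose that $h(a)>2/\ell$. Then $h>0$ on $[a-\ell,a]$, so $p$ decreases there and $\ell p(a)\le1/2$. Since $rW'$ is non-decreasing, $p(r)\le p(a)(r/a)^{-1-ah(a)}$ for $r\ge a$. Integration gives $1/2\le p(a)/h(a)<1/4$, a contradiction.

It follows that $-(\ln p)'\le h+1/r\le5/\ell$ on $[a,a+2\ell]$. The masses $p_1=\nu(a<|x|<a+\ell)$ and $p_2=\nu(|x|\ge a+\ell)$ thus satisfy
$$p_1\le e^5p_2,\qquad s\le p_1+p_2\le150\,p_2 .$$
Take $f=\min(1,(|x|-a)_+/\ell)$. Then $\Var_\nu(f)\ge\nu(f=0)\nu(f=1)\ge p_2/2$, and \eqref{eqweak} gives
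$$\frac{p_2}2\le\beta_\nu(s/600)\,\frac{p_1}{\ell^2}+\frac{p_2}4 .$$
Hence $\ell^2\le4e^5\beta_\nu(s/600)\le600\,\beta_\nu(s/600)$.
\end{proof}

\begin{example}\label{exweak}
\begin{enumerate}
\item[]
\item[(1)] \textbf{Generalized Cauchy distributions.}

Here $k=2(d+\alpha)/(1+r^2)^2$, so \eqref{H} holds. Recall that $\nu_\alpha$ is the law of $\sigma G$, where $G$ is standard Gaussian and $\sigma^{-2}$ is an independent $\chi^2_\alpha$ variable. Moreover
\begin{equation}\label{eqtail}
\mathbb P(\sigma>\rho)\le\frac{\rho^{-\alpha}}{2^{\alpha/2}\Gamma(1+\alpha/2)}\le\rho^{-\alpha}.
\end{equation}
Thus $\nu_\alpha(|x|>R)\le R^{-\alpha}\E|G|^\alpha$, and every admissible perturbation satisfies
$$\beta_\mu(s)\le C_\alpha\,d\,s^{-2/\alpha}.$$

\item[(2)] \textbf{Subbotin distributions.}

For $W_\varepsilon=(\varepsilon+r^2)^{\alpha/2}+\text{const}$ with $\varepsilon>0$,
\begin{equation}\label{eqkeps}
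k_\varepsilon=\alpha^2(\varepsilon+r^2)^{\alpha/2-1}+\alpha(2-\alpha)\,\varepsilon\,(\varepsilon+r^2)^{\alpha/2-2},
\end{equation}
so \eqref{H} holds. Take $\varepsilon=1$. For $r\ge C_\alpha d^{1/\alpha}$ we have $h\ge W_1'/2$. Using $k_1$ for smaller $r$, we get $1/\Lambda(r)\le C_\alpha(d^{2/\alpha-1}+r^{2-2\alpha})$. Since $0\le(1+r^2)^{\alpha/2}-r^\alpha\le1$, the densities built on $W_1$ and on $r^\alpha$ have a ratio between $1/e$ and $e$, whatever $U$ is. Under $\nu^S_\alpha$ the variable $|x|^\alpha$ has a Gamma law of shape $d/\alpha$, whence $R^\alpha(s)\le C_\alpha(d+\ln(1/s))$. By bounded perturbation \cite[Remark 2.6]{CCG}, every admissible perturbation of $\nu_\alpha^S$ satisfies
$$\beta_\mu(s)\le C_\alpha\big(d^{2/\alpha-1}+\ln^{2/\alpha-2}(1/s)\big).$$
\end{enumerate}
\hfill$\diamondsuit$
\end{example}

\section{Weighted Poincar\'e inequalities with no loss.}\label{secweighted}

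For weighted inequalities the numerical constants disappear. The following lemma is the reason.

\begin{lemma}\label{lemsturm}
Let $A,B\ge0$ and $c$ be continuous on $[0,+\infty)$. Assume that $c$ is non-increasing and that $M^{-2}\int_M^{2M}A\,dr\to0$ as $M\to+\infty$. Suppose that
$$\int_0^{+\infty}\big(Av'^2+cBv^2\big)\,dr\ge0$$
for every Lipschitz $v$ with compact support in $[0,+\infty)$. Then this inequality remains true when $dr$ is replaced by $H(r)dr$, for any bounded non-increasing $H\ge0$.
\end{lemma}

\begin{proof}
Integrating over the level sets of $H$, we may assume that $H=\mathbf 1_{[0,R]}$. If $c(R)\ge0$, the integrand is non-negative on $[0,R]$. Otherwise $c<0$ on $[R,+\infty)$. Modify $v$ so that it equals $v(R)$ on $[R,M]$, is affine on $[M,2M]$ and vanishes from $2M$ on. The assumption gives
$$0\le\int_0^R\big(Av'^2+cBv^2\big)\,dr+\frac{v^2(R)}{M^2}\int_M^{2M}A\,dr ,$$
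and we let $M\to+\infty$.
\end{proof}

\begin{theorem}\label{thmweighted}
Assume \eqref{H}. Let $\omega>0$ be a smooth radial weight such that $\omega^2k$ is non-increasing and $\lambda:=1/C_{P,\omega}(\nu)>0$. Let $q=(\omega^2W'-(\omega^2)')/r$, and assume one of the following:
\begin{enumerate}
\item[(a)] $d=1$;
\item[(b)] $q\ge\lambda$;
\item[(c)] $q$ is non-increasing and $\int\omega^2d\nu<+\infty$.
\end{enumerate}
Then every admissible perturbation $\mu$ of $\nu$ satisfies
$$C_{P,\omega}(\mu)\le C_{P,\omega}(\nu).$$
\end{theorem}

\begin{proof}
We may take $U$ smooth and $f\in C_c^\infty$. Put $m(r)=r^{d+1}e^{-W(r)}$, and let $v$ be Lipschitz with compact support in $[0,+\infty)$.

\emph{Even functions.} Consider the vector field $X=v(|x|)\,x$ and its $\nu$-divergence $D=rv'+(d-rW')v$. Expanding $D^2$ and integrating the cross term by parts, we find
$$\int D^2d\nu=|\mathbb S|\int(v'^2+kv^2)\,m\,dr .$$
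Let $F$ be a bounded radial function with $\nabla F=X/\omega^2$, and let $I=\int|X|^2\omega^{-2}d\nu$. By \eqref{eqweighted} for $\nu$,
$$I=-\int(F-\nu(F))\,D\,d\nu\le(I/\lambda)^{1/2}\,\|D\|_{L^2(\nu)} .$$
Thus $\lambda I\le\int D^2d\nu$, that is,
$$\int\Big(mv'^2+(\omega^2k-\lambda)\frac m{\omega^2}\,v^2\Big)dr\ge0 .$$
Since $\nu$ is finite, $M^{-2}\int_M^{2M}m\,dr\to0$. Lemma \ref{lemsturm} with $H(r)=e^{-U(r\theta)}$ gives, for every $\theta$,
$$\int(v'^2+kv^2)\,dm_\theta\ge\lambda\int\frac{v^2}{\omega^2}\,dm_\theta .$$
By Lemma \ref{lemrays} (2), $\int(Lu)^2d\mu\ge\lambda\int\omega^{-2}|\nabla u|^2d\mu$ for even $u\in C_c^\infty$. Lemma \ref{lemtools} (2) concludes the even case.

\emph{Odd functions.} Under (b), the result is immediate from Lemma \ref{lemrays} (1).

Under (c), apply \eqref{eqweighted} for $\nu$ to $x_1v(|x|)$. Up to the common factor $|\mathbb S|/d$, its variance is $\int v^2m\,dr$ and its energy is
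$$\int\big((v+rv')^2+(d-1)v^2\big)\,\omega^2r^{d-1}e^{-W}dr=\int(\omega^2v'^2+qv^2)\,m\,dr .$$
Lemma \ref{lemsturm} applies with $A=\omega^2m$, $B=m$ and $c=q-\lambda$, because $\omega\in L^2(\nu)$. It gives $\int(\omega^2v'^2+qv^2)\,dm_\theta\ge\lambda\int v^2dm_\theta$, and we conclude by Lemma \ref{lemrays} (1).

Under (a) we argue as in \cite{RBI}. For odd $f$, apply \eqref{eqweighted} for $\nu$ to $x\mapsto f((x\wedge R)\vee(-R))$. This gives $\lambda\int_{-R}^Rf^2d\nu\le\int_{-R}^R\omega^2f'^2d\nu$ for all $R$. It remains to integrate over the level sets of $e^{-U}$.
\end{proof}

The theorem also applies to converse inequalities. Indeed, $C_{cP,\omega}(\mu)$ is the constant $C_{P,\omega}$ of the probability measure proportional to $\omega^{-2}\mu$, and this measure is an admissible perturbation of the one proportional to $\omega^{-2}\nu$.

\begin{example}\label{excauchy}\textbf{Generalized Cauchy distributions.}

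Take $\omega^2=1+|x|^2$. Then $\omega^2k=2(d+\alpha)/(1+r^2)$ and $q=d+\alpha-2$. If $\alpha>2$, (c) holds. Testing truncations of $\omega^\gamma$ with $\gamma\uparrow\alpha/2$ shows that $\lambda\le\alpha^2/4$, so (b) holds if $\alpha\le2$ and $d\ge2$. The remaining case is (a). Finally $\omega^{-2}\nu_\alpha\propto\nu_{\alpha+2}$. Hence, \emph{for all $d\ge1$, all $\alpha>0$ and every admissible perturbation $\mu$ of $\nu_\alpha$,}
$$C_{P,\omega}(\mu)\le C_{P,\omega}(\nu_\alpha),\qquad C_{cP,\omega}(\mu)\le C_{cP,\omega}(\nu_\alpha)=C_{P,\omega}(\nu_{\alpha+2}).$$
The right-hand sides were computed by Huguet \cite{Hug}. Put
\begin{equation}\label{eqlambda}
\lambda_\alpha=\alpha^2/4\ \text{ if }\alpha\le4,\qquad\lambda_\alpha=2\alpha-4\ \text{ if }\alpha\ge4 .
\end{equation}
For $d\ge2$, $1/C_{P,\omega}(\nu_\alpha)=\min(\lambda_\alpha,d+\alpha-2)$. For $d=1$ it equals $\alpha^2/4$ if $\alpha\le2$, and $\alpha-1$ otherwise.
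\hfill$\diamondsuit$
\end{example}

\begin{example}\label{exsubbotin}\textbf{Subbotin distributions.}

Take $\omega^2=(c+|x|^2)^{1-\alpha}$ with $c=(4/\alpha)^{2/\alpha}$. This is equivalent to the optimal weight of \cite{CGGR}. \emph{For all $d\ge1$, all $\alpha\in(0,1)$ and every admissible perturbation $\mu$ of $\nu_\alpha^S$,}
$$C_{P,\omega}(\mu)\le C_{P,\omega}(\nu^S_\alpha),\qquad C_{cP,\omega}(\mu)\le C_{cP,\omega}(\nu^S_\alpha).$$
The assumptions are checked in Appendix \ref{app3}.
\hfill$\diamondsuit$
\end{example}

A convex $U$ which is minimal at $0$ is still non-decreasing along rays. One could hope that this is all that matters, but it is not.

\begin{proposition}\label{propnoneven}
Let $\alpha>0$ and $\omega^2=1+|x|^2$. There is $\delta>0$ such that, for all large $d$, one can find a convex Lipschitz function $U$ on $\R^d$ with $U(0)=\min U$ for which $\mu=e^{-U}\nu_\alpha$ is a probability measure and $C_{P,\omega}(\mu)\ge e^{\delta d}$.
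\end{proposition}
See Appendix \ref{app3} for the construction.

\section{Products of Cauchy distributions.}\label{secproduct}

Weighted Poincar\'e inequalities tensorize without loss, and weak ones tensorize with $s$ replaced by $s/n$ \cite{BCR,CCG}. We now allow an even convex interaction between the factors. Write $x=(x_1,\dots,x_n)\in(\R^d)^n$. We only assume $U(-x)=U(x)$, with no symmetry in the separate blocks.

\begin{theorem}\label{thmproduct}
Let $\mu$ be an admissible perturbation of $\nu_\alpha^{\otimes n}$, and let $\lambda_\alpha$ be as in \eqref{eqlambda}.
\begin{enumerate}
\item[(1)] For all $\alpha>0$ and $s\in(0,1/4]$,
$$\beta_\mu(s)\le\Big(1+\frac{2d}{\lambda_\alpha}\Big)\Big(\frac ns\Big)^{2/\alpha}.$$
\item[(2)] If $d+\alpha>2$, then
$$\Var_\mu(f)\le\frac{\max\big(1,\frac12+\frac d{\lambda_\alpha}\big)}{d+\alpha-2}\int\sum_{i=1}^n(1+|x_i|^2)\,|\nabla_if|^2\,d\mu .$$
For $\alpha\ge4$ the constant equals $C_{P,\omega}(\nu_\alpha)$, so it is optimal already for $U=0$.
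\end{enumerate}
\end{theorem}

We condition on the scales of a Gaussian mixture, as is done in \cite{ENT,BK}; see also \cite{Qin} for weak Poincar\'e inequalities for Markov chains with mixture targets. The odd case of (2) is the argument of \cite[Section 3.3]{BK}. The additional step is to control the law of the scales after the perturbation.

For $t\in\R^n$ put $\sigma_i=e^{t_i}$ and $y_i=x_i/\sigma_i$, and define the probability measure
$$\mu_t(dx)=\frac1{Z(t)}\exp\Big(-U(x)-\frac12\sum_i|y_i|^2\Big)dx .$$
In the variable $y$, it is an admissible perturbation of the standard Gaussian measure. Hence
\begin{equation}\label{eqfiber}
\Var_{\mu_t}(f)\le\kappa\int\sum_i\sigma_i^2|\nabla_if|^2d\mu_t ,
\end{equation}
with $\kappa=1$ for all $f$ by the Brascamp--Lieb inequality, and $\kappa=1/2$ for even $f$ by a theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. Applied to the coordinates of $y$ and to $\sum a_i|y_i|^2$, this gives
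\begin{equation}\label{eqquad}
\mu_t(|y_i|^2)\le d,\qquad\Var_{\mu_t}\Big(\sum_ia_i|y_i|^2\Big)\le2\sum_ia_i^2\,\mu_t(|y_i|^2)\le2d\,|a|^2 .
\end{equation}
Differentiation under the integral sign gives
$$\partial_i\ln Z=\mu_t(|y_i|^2),\qquad\partial_{ij}\ln Z=\Cov_{\mu_t}(|y_i|^2,|y_j|^2)-2\delta_{ij}\,\mu_t(|y_i|^2).$$
We thus recover the (B) theorem of \cite{CFM}, together with a gradient bound:
\begin{equation}\label{eqB}
\ln Z\text{ is concave},\qquad0\le\partial_i\ln Z\le d .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmproduct}]
Let $\varphi(\tau)=\alpha\tau+e^{-2\tau}/2$. The representation in Example \ref{exweak} (1) shows that $\mu=\int\mu_t\,\pi(dt)$, where
\begin{equation}\label{eqpi}
\pi\propto e^{-V}dt,\qquad V(t)=\sum_i\varphi(t_i)+\Psi(t),\qquad\Psi(t)=d\sum_it_i-\ln Z(t).
\end{equation}
By \eqref{eqB}, $\Psi$ is convex and non-decreasing in each variable.

We claim that these two properties imply $C_P(\pi)\le1/\lambda_\alpha$. We use the coordinatewise form of \eqref{eqbochner}, as in \cite{Hel}. Let $b=\min(2,\alpha/2)$, $u\in C_c^\infty(\R^n)$ and $u_i=\partial_iu$. Expanding $\int(\partial_iu_i-bu_i)^2d\pi\ge0$ gives $\int(\partial_iu_i)^2d\pi\ge\int(b\,\partial_iV-b^2)u_i^2d\pi$. Therefore
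$$\int(Lu)^2d\pi\ge\sum_i\int\big(\varphi''(t_i)+b\varphi'(t_i)-b^2\big)u_i^2\,d\pi .$$
Since $\varphi''+b\varphi'-b^2=(2-b)e^{-2\tau}+b(\alpha-b)\ge\lambda_\alpha$, Lemma \ref{lemtools} (2) proves the claim. The same bound holds for $\pi$ conditioned on $Q=(-\infty,\tau_0]^n$. Indeed, add $j\sum_i\chi(t_i-\tau_0)$ to $\Psi$, where $\chi\ge0$ is smooth, convex and vanishes exactly on $(-\infty,0]$, and let $j\to+\infty$.

Let $F(t)=\mu_t(f)$. Then $a\cdot\nabla F=\Cov_{\mu_t}(f,\sum a_i|y_i|^2)$, so $|\nabla F|^2\le2d\Var_{\mu_t}(f)$ by \eqref{eqquad}. Let $\bar\pi$ be $\pi$ or $\pi(\cdot\,|\,Q)$, and $\bar\mu=\int\mu_t\,\bar\pi(dt)$. The decomposition of the variance yields
\begin{equation}\label{eqtwoscale}
\Var_{\bar\mu}(f)\le\Big(1+\frac{2d}{\lambda_\alpha}\Big)\int\Var_{\mu_t}(f)\,\bar\pi(dt).
\end{equation}

(1) Choose $e^{\tau_0}=(n/s)^{1/\alpha}$. Given the other coordinates, $t_i$ has a non-increasing density with respect to $e^{-\varphi(\tau)}d\tau$. So $\pi(t_i>\tau_0)\le s/n$ by \eqref{eqtail}, and $\pi(Q^c)\le s$. With $\bar\pi=\pi(\cdot\,|\,Q)$ we have $\pi(Q)\bar\mu\le\mu$ and
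$$\Var_\mu(f)\le\pi(Q)\Var_{\bar\mu}(f)+s\Osc^2(f).$$
We conclude by \eqref{eqtwoscale} and \eqref{eqfiber}, since $\sigma_i\le e^{\tau_0}$ on $Q$.

(2) Under the joint law $\mu_t(dx)\pi(dt)$, the conditional law of $t$ given $x$ does not depend on $U$. Under it, $(1+|x_i|^2)/\sigma_i^2$ is a $\chi^2_{d+\alpha}$ variable. Hence
$$\E[\sigma_i^2\,|\,x]=\frac{1+|x_i|^2}{d+\alpha-2}.$$
For odd $f$ we have $F=0$, and we integrate \eqref{eqfiber} with $\kappa=1$. For even $f$ we combine \eqref{eqtwoscale} with \eqref{eqfiber} and $\kappa=1/2$. Finally, for $\alpha\ge4$, $(\frac12+\frac d{\lambda_\alpha})/(d+\alpha-2)=1/\lambda_\alpha$, and we recover the constant of Example \ref{excauchy}.
\end{proof}

\begin{remark}
Part (2) leaves out the case $d=1$, $\alpha\le1$, where $\E[\sigma_i^2\,|\,x]$ is infinite. For $n=1$ this case is covered by Example \ref{excauchy}. We do not know whether a constant independent of $n$ and $U$ exists there.
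\hfill$\diamondsuit$
\end{remark}

\section{Logarithmic Sobolev inequalities.}\label{secLS}

The weak log-Sobolev inequality is \eqref{eqweak} with $\Ent_\mu(f^2)$ in place of $\Var_\mu(f)$. By \cite[Proposition 3.1]{CGG}, a weak Poincar\'e inequality with rate $\beta$ implies it with rate $c'\beta(cs/\ln(1/s))\ln(1/s)$ for $s\le s_0$, where $c,c',s_0$ are universal. Under \eqref{H}, Theorem \ref{thmweak} therefore gives a weak log-Sobolev inequality uniform over admissible perturbations. The weighted inequality needs a separate argument.

\begin{theorem}\label{thmLS}
\begin{enumerate}
\item[(1)] Let $d\ge2$ and $\alpha>0$. Every admissible perturbation $\mu$ of $\nu_\alpha$ satisfies
$$\Ent_\mu(f^2)\le C_\alpha\int(1+|x|^2)\ln\Big(e+\frac{|x|^2}d\Big)|\nabla f|^2d\mu .$$
\item[(2)] Let $d\ge1$ and $0<\alpha<1$. Every admissible perturbation $\mu$ of $\nu^S_\alpha$ satisfies
$$\Ent_\mu(f^2)\le C_\alpha\int(1+|x|)^{2-2\alpha}\big(d+|x|^\alpha\big)|\nabla f|^2d\mu .$$
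\end{enumerate}
\end{theorem}

For $U=0$, the growth of the first weight is optimal \cite{CGW}. The exponent $2-\alpha$ of the second cannot be lowered, since Herbst's argument would then give $\nu^S_\alpha$ lighter tails than it has.

We use a two-scale argument in the spirit of \cite{GOVW}, with the notation of Section \ref{secproduct} for $n=1$.

\begin{lemma}\label{lemLS}
Let $U$ be smooth, even and convex, and $\mu=\int\mu_t\,\pi(dt)$. Assume that $\Ent_\pi(g^2)\le\int B\,g'^2d\pi$ for all bounded smooth $g$ on $\R$. Then, for $f\in C_c^\infty(\R^d)$,
$$\Ent_\mu(f^2)\le\int\E\big[2\sigma^2+B(t)(6d\sigma^2+4|x|^2)\,\big|\,x\big]\,|\nabla f|^2d\mu .$$
\end{lemma}
See Appendix \ref{app5} for the proof.

\begin{proof}[Proof of Theorem \ref{thmLS}]
We may take $U$ smooth and $f\in C_c^\infty$.

(1) Let $\pi$ be as in \eqref{eqpi}, and put
$$b^2(t)=\frac{\alpha+3}2+\ln(1+e^{2t}),\qquad\vartheta=bb'=\frac{e^{2t}}{1+e^{2t}} .$$
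In the variable $\int_0^tb^{-1}$, which ranges over $\R$, the potential of $\pi$ has second derivative $b^2V''+bb'V'-bb''$. The contribution of $\Psi$ to this expression is non-negative. Moreover
$$b^2\varphi''\ge(\alpha+3)(1-\vartheta),\qquad bb'\varphi'=\alpha\vartheta-(1-\vartheta),\qquad bb''\le\vartheta'\le2(1-\vartheta).$$
The second derivative is thus at least $\alpha$. By the Bakry--\'Emery criterion, Lemma \ref{lemLS} applies with $B=2b^2/\alpha$.

Given $x$, we have $d\sigma^2=(1+|x|^2)\xi$, where $d/\xi$ is a $\chi^2_{d+\alpha}$ variable. For $j=1+\alpha/4$,
$$\E\,\xi^j=\Big(\frac d2\Big)^j\,\frac{\Gamma(\frac{d+\alpha}2-j)}{\Gamma(\frac{d+\alpha}2)}$$
is bounded over $d\ge2$. As $\ln(1+\sigma^2)\le\ln(e+|x|^2/d)+\ln(1+\xi)$, the conditional expectation in Lemma \ref{lemLS} is at most $C_\alpha(1+|x|^2)\ln(e+|x|^2/d)$.

(2) Let $\gamma=(2-\alpha)/\alpha>1$ and
$$\rho_j(r)=\int_0^{+\infty}u^j\exp\Big(-u^2-\frac{r^2}{2u^{2\gamma}}\Big)du .$$
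Substitute $u=u_*w$ with $u_*^2=(\gamma r^2/2)^{\alpha/2}$. The exponent becomes $-u_*^2(w^2+w^{-2\gamma}/\gamma)$, which has a non-degenerate maximum at $w=1$. By Laplace's method, for every real $j$,
\begin{equation}\label{eqlaplace}
\rho_j(r)\sim c_{\alpha,j}\,r^{j\alpha/2}e^{-c_\alpha r^\alpha}\qquad(r\to+\infty)
\end{equation}
with positive constants. So $\rho_0(r)e^{c_\alpha r^\alpha}$ lies between two positive constants depending only on $\alpha$. After a dilation and a Holley--Stroock perturbation, we may take $\nu\propto\rho_0(|x|)dx$.

Then $\mu$ is a mixture of the $\mu_t$ with $\sigma=e^t=u^\gamma$, where $u$ has density proportional to $e^{-u^2}Z(\gamma\ln u)$ on $(0,+\infty)$. By \eqref{eqB}, $\ln Z(\gamma\ln u)$ is concave in $u$. By the Bakry--\'Emery criterion, Lemma \ref{lemLS} applies with $B=\gamma^2/u^2$. At $|x|=r$, the resulting weight is
$$\frac{2\rho_{2\gamma}(r)+6\gamma^2d\,\rho_{2\gamma-2}(r)+4\gamma^2r^2\rho_{-2}(r)}{\rho_0(r)} .$$
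For $r\ge1$ it is at most $C_\alpha(r^{2-\alpha}+d\,r^{2-2\alpha})$, by \eqref{eqlaplace}. For $r\le1$ it is at most $C_\alpha d$. Indeed, $\rho_0(r)\ge\rho_0(1)$, and the bound $ze^{-z/2}\le1$ gives $r^2\rho_{-2}(r)\le\rho_{2\gamma-2}(0)$.
\end{proof}

Products of Cauchy laws satisfy a weighted log-Sobolev inequality with one weight per factor, by \cite{CGW} and tensorization. In contrast with Theorem \ref{thmproduct} (2), no such inequality is uniform over admissible perturbations.

\begin{proposition}\label{propnoLS}
Let $d=1$ and $\alpha>0$. There are no locally bounded functions $w_1,w_2$ such that
$$\Ent_\mu(f^2)\le\int\big(w_1(x_1)(\partial_1f)^2+w_2(x_2)(\partial_2f)^2\big)d\mu$$
for all $f$ and all admissible perturbations $\mu$ of $\nu_\alpha\otimes\nu_\alpha$.
\end{proposition}

\begin{proof}
Condition on the strip $|x_1-Nx_2|\le1$, with $N$ large. Up to factors depending only on $\alpha$, the density of $x_2$ is $N[(1+x_2^2)(1+N^2x_2^2)]^{-(1+\alpha)/2}$. Hence $\mu(x_2\ge1)$ and $\mu(x_2\ge2)$ are both of order $N^{-\alpha}$. For $f=\min(1,(x_2-1)_+)$, the right-hand side is $O(N^{-\alpha})$. By Jensen's inequality, $\Ent_\mu(f^2)\ge\mu(f^2)\ln(1/\mu(f\ne0))$, which is of order $N^{-\alpha}\ln N$.
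\end{proof}

\appendix

\section{Proofs of Section \ref{secweak}}\label{app2}

\noindent\textbf{Proof of Lemma \ref{lemtools}}
\begin{proof}
(1) Let $U$ be even and convex, so that $U\ge U(0)$. The functions $\inf_z(U(z)+j|x-z|)$ are even, convex, $j$-Lipschitz and bounded below by $U(0)$. They converge to $U$ almost everywhere. Convolution with an even mollifier at scale $j^{-2}$ preserves these properties. After normalization, the corresponding measures converge to $\mu$ in total variation, by dominated convergence. The inequality therefore holds for every admissible $\mu$ and $f\in C_c^\infty$. By mollification it holds for compactly supported Lipschitz $f$. Applied to $\mu$ conditioned on a centered ball, it then holds for every test function, and we let the radius tend to infinity. All these operations can be chosen to preserve parity.

(2) Identity \eqref{eqbochner} is the integrated Bochner formula \cite{BGL}. If $g\in L^2(\pi)$ is orthogonal to $L(C_c^\infty)$, then $g$ is smooth and $Lg=0$. Thus $\int|\nabla(\chi g)|^2d\pi=\int g^2|\nabla\chi|^2d\pi$ for $\chi\in C_c^\infty$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $g$ is constant. So $f-\pi(f)$ is a limit in $L^2(\pi)$ of functions $Lu$, and $u$ can be taken even if $f$ and $V$ are even. It remains to pass to the limit in
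$$\int fLu\,d\pi=-\int\nabla f\cdot\nabla u\,d\pi\le\Big(\int w|\nabla f|^2d\pi\Big)^{1/2}\|Lu\|_{L^2(\pi)} .\qedhere$$
\end{proof}

\section{Proofs of Section \ref{secweighted}}\label{app3}

\noindent\textbf{Verification of Example \ref{exsubbotin}}
\medskip

Let $0<\varepsilon\le1$, and let $W_\varepsilon$ be as in Example \ref{exweak} (2). The functions
$$\Theta=\frac{c+r^2}{\varepsilon+r^2}\ge1,\qquad z=(c+r^2)^{-\alpha/2}\le\frac\alpha4$$
are non-increasing in $r$. By \eqref{eqkeps}, so is
$$\omega^2k_\varepsilon=\Theta^{1-\alpha}\big(\alpha^2(\varepsilon+r^2)^{-\alpha/2}+\alpha(2-\alpha)\varepsilon(\varepsilon+r^2)^{-1-\alpha/2}\big).$$
Next,
$$q=\alpha z\big(\Theta^{1-\alpha/2}-1\big)+\big(\alpha z-2(1-\alpha)z^2\big).$$
The second bracket increases with $z$ on $[0,\alpha/4]$, so $q$ is non-increasing in $r$. Thus (c) holds.

For the converse inequality, the reference potential is $W_\varepsilon+(1-\alpha)\ln(c+r^2)$. This adds $4(1-\alpha)c/(c+r^2)^2$ to $k_\varepsilon$, so that $k$ and $\omega^2k$ remain non-increasing. It changes $q$ into $\alpha z\Theta^{1-\alpha/2}$, so (c) holds again.

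Theorem \ref{thmweighted} gives both comparisons for $W_\varepsilon$. Since $0\le(\varepsilon+r^2)^{\alpha/2}-r^\alpha\le\varepsilon^{\alpha/2}$, the Holley--Stroock argument gives them for $\nu_\alpha^S$ up to a factor $\exp(2\varepsilon^{\alpha/2})$. Let $\varepsilon\to0$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{propnoneven}}
\begin{proof}
Write $x=(x_1,z)\in\R\times\R^N$ with $N=d-1$, and let
$$U_\varepsilon(x)=N\Big(\frac{|z|}\varepsilon-\frac{x_1}4\Big)_++\text{const}.$$
This function is convex, Lipschitz and minimal at $0$. Substitute $z=\varepsilon z'$ and let $\varepsilon\downarrow0$. By monotone convergence, suitable multiples of the density of $x_1$ converge to
$$p(x_1)=(1+x_1^2)^{-(d+\alpha)/2}\int_0^{+\infty}\rho^{N-1}e^{-N(\rho-x_1/4)_+}d\rho .$$
With the extra factor $\omega^2$, the limit is $(1+x_1^2)p(x_1)$.

For $x_1\in[0,4]$, the integral lies between
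$$e^{Nx_1/4}\int_1^{+\infty}\rho^{N-1}e^{-N\rho}d\rho\quad\text{and}\quad e^{Nx_1/4}\int_0^{+\infty}\rho^{N-1}e^{-N\rho}d\rho .$$
The ratio of these two bounds tends to $1/2$ as $N\to+\infty$, by the central limit theorem. So on $[0,4]$, up to factors bounded in terms of $\alpha$, $p$ is proportional to $e^{N\Phi}$ with
$$\Phi(x_1)=\frac{x_1}4-\frac12\ln(1+x_1^2).$$
This function has a strict local minimum at $2+\sqrt3<4$. We can therefore choose $\delta>0$ and disjoint intervals $I_-<J<I_+$ in $[0,4]$ such that $\inf_{I_\pm}\Phi\ge\sup_J\Phi+2\delta$.

Let $f=f(x_1)$ be continuous, equal to $0$ on the left of $J$, equal to $1$ on its right, and affine on $J$. Then $\Var_\mu(f)\ge\frac14\min_\pm\mu(x_1\in I_\pm)$. Hence
$$\liminf_{\varepsilon\to0}C_{P,\omega}(e^{-U_\varepsilon}\nu_\alpha)\ge\frac{|J|^2}{4\cdot17}\,\frac{\min_\pm\int_{I_\pm}p}{\int_Jp}\ge\frac{e^{2\delta N}}{C_\alpha},$$
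which exceeds $e^{\delta d}$ for large $d$.
\end{proof}

\section{Proofs of Section \ref{secLS}}\label{app5}

\noindent\textbf{Proof of Lemma \ref{lemLS}}
\begin{proof}
Let $f\not\equiv0$ and put
$$g^2(t)=\mu_t(f^2),\qquad M=\mu_t(|y|^2)\le d,\qquad M_f=\mu_t(f^2|y|^2)/g^2 .$$
Differentiation gives $2g'=g\,(M_f-M)$. In the variable $y$, the measure $\mu_t$ satisfies the log-Sobolev and Talagrand inequalities with the Gaussian constants \cite{BGL}. If $\mathcal W$ is the quadratic Wasserstein distance between $\mu_t$ and $f^2\mu_t/g^2$ in this variable, they read
\begin{equation}\label{eqT2}
\tfrac12\,g^2\mathcal W^2\le\Ent_{\mu_t}(f^2)\le2\sigma^2\mu_t(|\nabla f|^2).
\end{equation}

Suppose first that $M_f\le2d$. Since $|\sqrt{M_f}-\sqrt M|\le\mathcal W$, we have $|M_f-M|\le(1+\sqrt2)\sqrt d\,\mathcal W$. By \eqref{eqT2}, $g'^2\le6d\sigma^2\mu_t(|\nabla f|^2)$.

Suppose now that $M_f>2d$. Integration by parts against the vector field $x$ gives
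$$\mu_t\big(f^2(|y|^2+x\cdot\nabla U-d)\big)=2\mu_t(f\,x\cdot\nabla f).$$
As $x\cdot\nabla U\ge0$, it follows that $g\,(M_f-d)\le2\mu_t(|x|^2|\nabla f|^2)^{1/2}$. Since $0<M_f-M\le2(M_f-d)$, we get $g'^2\le4\mu_t(|x|^2|\nabla f|^2)$.

In both cases $g'^2\le\mu_t\big((6d\sigma^2+4|x|^2)|\nabla f|^2\big)$. It remains to insert this bound, \eqref{eqT2} and the assumption on $\pi$ in
$$\Ent_\mu(f^2)=\int\Ent_{\mu_t}(f^2)\,\pi(dt)+\Ent_\pi(g^2).\qedhere$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and geometry of Markov diffusion operators}. Springer, 2014.

\bibitem{BCR} F.~Barthe, P.~Cattiaux and C.~Roberto. Concentration for independent random variables with heavy tails. \emph{Appl. Math. Res. Express}, 2005(2):39--60, 2005.

\bibitem{BK} F.~Barthe and B.~Klartag. Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.}, 64:1--31, 2020.

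\bibitem{BBDGV} A.~Blanchet, M.~Bonforte, J.~Dolbeault, G.~Grillo and J.-L.~V\'azquez. Hardy--Poincar\'e inequalities and applications to nonlinear diffusions. \emph{C. R. Math. Acad. Sci. Paris}, 344:431--436, 2007.

\bibitem{BL} S.~G.~Bobkov and M.~Ledoux. Weighted Poincar\'e-type inequalities for Cauchy and other convex measures. \emph{Ann. Probab.}, 37:403--427, 2009.

\bibitem{BJM} M.~Bonnefont, A.~Joulin and Y.~Ma. Spectral gap for spherically symmetric log-concave probability measures, and beyond. \emph{J. Funct. Anal.}, 270:2456--2482, 2016.

\bibitem{CCG} P.~Cattiaux, P.~Cordero-Encinar and A.~Guillin. Weak functional inequalities for perturbed measures. arXiv:2603.07790, 2026.

\bibitem{CGG} P.~Cattiaux, I.~Gentil and A.~Guillin. Weak logarithmic Sobolev inequalities and entropic convergence. \emph{Probab. Theory Related Fields}, 139:563--603, 2007.

\bibitem{CGGR} P.~Cattiaux, N.~Gozlan, A.~Guillin and C.~Roberto. Functional inequalities for heavy tailed distributions and application to isoperimetry. \emph{Electron. J. Probab.}, 15:346--385, 2010.

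\bibitem{CGW} P.~Cattiaux, A.~Guillin and L.~Wu. Some remarks on weighted logarithmic Sobolev inequality. \emph{Indiana Univ. Math. J.}, 60:1885--1904, 2011.

\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214:410--427, 2004.

\bibitem{CR} D.~Cordero-Erausquin and L.~Rotem. Improved log-concavity for rotationally invariant measures of symmetric convex sets. \emph{Ann. Probab.}, 51:987--1003, 2023. Numbering as in arXiv:2111.05110.

\bibitem{ENT} A.~Eskenazis, P.~Nayar and T.~Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.}, 46:2908--2945, 2018.

\bibitem{GOVW} N.~Grunewald, F.~Otto, C.~Villani and M.~G.~Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:302--351, 2009.

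\bibitem{Hel} B.~Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp--Lieb inequalities and semiclassical limit. \emph{J. Funct. Anal.}, 155:571--586, 1998.

\bibitem{Hug} B.~Huguet. Poincar\'e inequalities and integrated curvature-dimension criterion for generalised Cauchy and convex measures. \emph{Bernoulli}, 30:2207--2227, 2024.

\bibitem{KM} A.~V.~Kolesnikov and E.~Milman. Poincar\'e and Brunn--Minkowski inequalities on the boundary of weighted Riemannian manifolds. \emph{Amer. J. Math.}, 140:1147--1185, 2018.

\bibitem{Qin} Q.~Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513, 2026.

\bibitem{RW} M.~R\"ockner and F.-Y.~Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185:564--603, 2001.

\bibitem{RBI} O.~Roustant, F.~Barthe and B.~Iooss. Poincar\'e inequalities on intervals -- application to sensitivity analysis. \emph{Electron. J. Stat.}, 11:3081--3119, 2017.

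\end{thebibliography}

\end{document}
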